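# Approximation by Simple Poles in Multi-Objective Control: Stretched-Exponential Convergence under a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective linear control design is convex in the Youla parameter, but its optimum is generally not rational, so the known suboptimality bounds for the simple pole approximation do not apply. We study $\mathcal H_2$ minimization subject to any finite number of frequency-domain matrix inequalities, such as $\mathcal H_\infty$ and passivity bounds. We assume a nonsingular cost, strict feasibility, a boundedness and constant rank condition, and linear independence of the active constraints at each frequency. We prove that $n$ suitably placed simple poles then give suboptimality at most $C\exp(-cn^{1/(2k)})$, where $k$ is the largest total multiplicity of the constraints active at one frequency. The poles and constants depend on the problem. Neither strict complementarity nor any restriction on how often the active set changes is needed. We also construct a problem with five passivity constraints whose active set changes infinitely often, and for which no design of order $n$ has suboptimality below $c\exp(-Cn^{1/3})$. Thus root-exponential convergence fails in general, even with free poles.

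## I. Introduction

A feedback design must usually meet several specifications at once. The Youla parameterization [3] makes such problems convex, but leaves an unknown in an infinite dimensional Hardy space. Imposing a common Lyapunov function gives a finite problem at the price of conservatism [7]. Restricting the parameter to growing finite dimensional subspaces, most often of finite impulse responses (FIR), recovers the optimal cost in the limit [4], [5], [6]. The order of the controller grows with the subspace, so it matters how fast this limit can be reached.

Fisher, Hug, and Dörfler [1] proposed the simple pole approximation (SPA), which uses the span of first order terms with freely selected stable poles. For $n$ poles on an Archimedes spiral they obtained the rate $n^{-1/2}$, and in [2] they converted it into a suboptimality bound for mixed $\mathcal H_2/\mathcal H_\infty$ design. When the target has its poles in a known compact subset of the disk, exponential rates and asymptotically optimal selections are also available [11], [12].

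All of these rates require the target to be analytic across the unit circle, and active constraints typically destroy this property. Megretski [8] showed that the optimal mixed $\mathcal H_2/\mathcal H_\infty$ controller is irrational unless the constraint is redundant. Malik, Kargin, Hajar, and Hassibi [9] characterized that controller for one constraint, with an explicit form for scalar disturbances. A related scalar extremal problem is treated in [10]. With several matrix constraints there is no such formula, and we know of no published rate faster than polynomial.

A function with finitely many singularities on the circle can often be approximated at the root-exponential rate $\exp(-c\sqrt n)$ by clustering poles near them [13], [14]. Here the singularities are the frequencies at which the active set changes. They form a free boundary, and nothing in the problem bounds their number.

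This paper makes two contributions. First, under the assumptions of Section III, the main one being independence of the active constraints, we show that only polylogarithmically many frequency bands need to be distinguished at accuracy $\epsilon$. Consequently, for each fixed problem, $O(\log^{2k}(1/\epsilon))$ simple poles give an $\epsilon$-suboptimal design. The number and sizes of the constraints are arbitrary. Second, we show that the free boundary can indeed be infinite under the same assumptions, and that this can force order at least $c\log^3(1/\epsilon)$.

Following the viewpoint of [15], we treat the optimality conditions as a boundary value problem for holomorphic functions. The key step constructs a scalar holomorphic function whose boundary values lie in a sector and measure the squared distance to a simultaneous switch of all nearby constraints. Counting its zeros permits an induction on $k$. A holomorphic quadratic expression was used to control a contact set by Lewy [16], for the scalar thin obstacle problem. Our Lemma 4 is a local, quantitative analogue of the factorization of generalized Nevanlinna functions [17].

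Section II fixes notation, Section III states the results, Section IV proves them, and Section V concludes.

## II. Preliminaries and Notation

Let $\mathbb D$ be the open unit disk and $\mathbb D^+$ its upper half. The Hardy spaces $\mathcal H_p$ consist of functions holomorphic in $|z|>1$, and $\frac1z\mathcal H_p$ denotes the strictly proper ones. We write $z=e^{-i\omega}$ and use $\theta$ for real values of $\omega$. Stable functions are then holomorphic for $\operatorname{Im}\omega>0$. For standard facts about these spaces see [19].

We use $|\cdot|$ for Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their Hermitian inner products, and $u\cdot v=\sum u_iv_i$. A Hermitian matrix is written $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$. The maps $Z\mapsto Z_\pm$ are $1$-Lipschitz. Constants $c,C>0$ may change from line to line and never depend on $\epsilon$ or $n$. Throughout, $0<\epsilon<1$ and $L=\log(e/\epsilon)$.

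Let $P_+$ be the orthogonal projection onto $\frac1z\mathcal H_2$ and let $P_-=I-P_+$. If $f$ is Hölder continuous with exponent $a\le1$, the commutators $[P_\pm,f]$ have kernels bounded by $C|\theta-\theta'|^{a-1}$. Hence they map $L^p$ to $L^{p'}$ when $1/p-1/p'<a$, and $L^\infty$ to continuous functions. For $a=1$ they map $L^1$ to $L^\infty$.

The design problem is
$$
\begin{aligned}
J^*=\min_{Q\in\frac1z\mathcal H_2(\mathbb C^d)}\ & J(Q)=\|S_0+A_0Q\|_2^2\\
\text{s.t. }\ & M_j(\theta,Q(\theta))\succeq0\quad\text{for a.e. }\theta,\ \ j=1,\dots,m,
\end{aligned}
\tag{1}
$$
where
$$
M_j(\theta,v)=S_j(\theta)+A_j(\theta)v+(A_j(\theta)v)^*.
$$
Each $A_j(\theta)$ is a linear map from $\mathbb C^d$ to matrices, and $S_j(\theta)$ is Hermitian for $j\ge1$. All data are rational in $z$, without poles on the circle. Let $K(\theta)$ be the set of $v$ satisfying all the inequalities at $\theta$.

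The vector $Q$ lists the free entries of the Youla parameter. A proper parameter is handled by absorbing a factor $z$ into the data. Passivity constraints have the form (1), and so does a bound $\|T\|_\infty\le1$, by means of $\left[\begin{smallmatrix}I&T\\T^*&I\end{smallmatrix}\right]\succeq0$.

For a finite set $\mathcal P\subset\mathbb D$, let $J(\mathcal P)$ be the optimal cost of (1) over the simple pole approximations
$$
Q(z)=\sum_{p\in\mathcal P}\frac{G_p}{z-p},\qquad G_p\in\mathbb C^d. \tag{2}
$$
If the data have real coefficients and $\mathcal P$ is closed under conjugation, then by convexity the optimizer may be taken with real coefficients.

## III. Main Results

### A. Stretched-Exponential Convergence

We begin with three standing assumptions.

*(A1) $A_0(\theta)$ is injective for every $\theta$.*

*(A2) Some rational $Q_0\in\frac1z\mathcal H_\infty$ satisfies $M_j(\theta,Q_0(\theta))\succ0$ for all $j$ and $\theta$.*

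*(A3) The common kernel of $A_1(\theta),\dots,A_m(\theta)$ has constant dimension, and the matrices $A_j(\theta)v$, $j\ge1$, are bounded uniformly over $\theta$ and $v\in K(\theta)$.*

The boundedness in A3 is automatic for $\mathcal H_\infty$ constraints. All of A3 holds if one constraint bounds $Q$ itself. By A1 and A2 there is a unique optimum $Q^*$, and every feasible $Q$ satisfies
$$
J(Q)-J^*\ge c\|Q-Q^*\|_2^2. \tag{3}
$$

**Lemma 1 (Continuity of the Optimum).** *Under A1–A3, $Q^*$ is Hölder continuous on the unit circle.*

The active constraints are therefore defined at every frequency. Let the $k_j(\theta)$ columns of $V_j(\theta)$ be a basis of $\ker M_j(\theta,Q^*(\theta))$, and set
$$
k=\max\Big\{1,\ \max_\theta\sum_jk_j(\theta)\Big\}.
$$
The last assumption is the constraint qualification.

*(A4) For every $\theta$, the map $v\mapsto\big(V_j^*(A_jv)V_j\big)_{j=1}^m$ from $\mathbb C^d$ to $\bigoplus_j\mathbb C^{k_j\times k_j}$ is onto.*

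When the kernels have dimension at most one, A4 says that the active gradients are linearly independent over $\mathbb C$. In general it is a complex version of nondegeneracy in semidefinite programming [18]. It allows repeated singular values and vanishing multipliers. It does require $\sum_jk_j^2\le d$, so for a scalar parameter it allows only one active constraint at each frequency.

**Theorem 1 (Stretched-Exponential Convergence Rate).** *Under A1–A4 there are constants $c,C,n_0$, depending on the problem, with the following property. For every $n\ge n_0$ there is a set $\mathcal P_n\subset\mathbb D$ of at most $n$ poles, closed under conjugation, such that*
$$
J(\mathcal P_n)-J^*\le C\exp\big(-c\,n^{1/(2k)}\big).
$$
*Some feasible $Q_n$ of the form (2) with these poles satisfies the same bound for $\|Q_n-Q^*\|_\infty$.*

Note that Theorem 1 asserts the existence of a good pole selection. We make no claim about the cost of finding it.

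The selection comes from a structural property of $Q^*$. An *$\epsilon$-cover* of a function $w$ on a real interval consists of disks $|\omega-\theta_i|<r_i\le1$ with real centers, and holomorphic functions $w_i$ on them, such that:

- the intervals $|\theta-\theta_i|\le r_i/2$ cover the given interval;
- $|w_i|\le C$ on the $i$th disk, and $|w-w_i|\le C\epsilon$ on its real diameter.

**Theorem 2 (Approximate Piecewise Analyticity).** *Under A1–A4, $Q^*$ is Hölder continuous with exponent $1/2$, and for every $\epsilon$ it has an $\epsilon$-cover on $[0,2\pi]$ by at most $CL^{2k-1}$ disks.*

### B. Independent Specifications

In the following case the assumptions can be verified without knowing $Q^*$.

**Corollary 1 (Independent $\mathcal H_\infty$ Specifications).** *Let $Q$ be a full matrix parameter, let the constraints be $\|T_{j0}+T_{j1}QT_{j2}\|_\infty\le1$, and assume A1 and A2. Suppose that each $T_{j1}$ and $T_{j2}$ has constant rank on the circle. Suppose also that, at each frequency, the row spaces of the $T_{j1}$ form a direct sum or the column spaces of the $T_{j2}$ do. Then A3 and A4 hold, and hence so do Theorems 1 and 2.*

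This covers a single specification, which need not be on the channel of the cost. It also covers any number of separate bounds on disjoint groups of actuators, coupled through the cost.

### C. Chattering and Lower Bounds

The next result shows that the exponent in Theorem 1 is optimal for $k=1$, and that the exponent $1/2$ is unattainable in general.

**Theorem 3 (Lower Bounds).** *There are two problems (1) with real coefficients that satisfy A1–A4 and have the following properties. Their constraints are $S_j+2\operatorname{Re}Q_j\ge0$ for $j=1,\dots,d$, together with one inactive $\mathcal H_\infty$ bound.*

*(a) In the first, $d=k=1$, and every feasible rational $Q$ of McMillan degree $n$ satisfies $J(Q)-J^*\ge c\exp(-Cn^{1/2})$.*

*(b) In the second, $d=k=5$, the active set changes infinitely often, and every feasible rational $Q$ of McMillan degree $n$ satisfies*
$$
J(Q)-J^*\ge c\exp(-Cn^{1/3}).
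$$

In both examples $Q^*$ is not continuously differentiable, so the $\ell^2$ tails of its impulse response are not $O(n^{-2})$. By (3), the suboptimality of FIR designs of length $n$ is then not $O(n^{-4})$, whereas the selections of Theorem 1 beat every power of $n$.

## IV. Proofs

By A1 and spectral factorization, $A_0^*A_0=W^*W$ with $W$ and $W^{-1}$ stable and rational. In Sections IV-A and IV-B we take $W(Q-Q_0)$ as the unknown. This affects neither the assumptions nor the conclusions of Lemma 1 and Theorem 2. We may thus suppose that $J(Q)=\|Q-R\|_2^2+\text{const}$ with $R$ rational, and that $S_j\succ0$ for $j\ge1$.

### A. Proof of Lemma 1

We first construct multipliers that are slightly better than integrable. A difference quotient estimate then gives continuity.

For $\delta>0$, let $Q_\delta$ minimize $\|Q-R\|_2^2+\delta^{-1}\|\operatorname{dist}(Q,K)\|_2^2$ over $\frac1z\mathcal H_2$. Let $\Pi$ be the pointwise projection onto $K(\theta)$, and put $\nu_\delta=(Q_\delta-\Pi Q_\delta)/\delta$. Stationarity gives
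$$
Q_\delta-R+\nu_\delta=\overline{F_\delta},\qquad F_\delta\in\mathcal H_2.
$$
The sets $K(\theta)$ contain a fixed ball about the origin, so $\operatorname{Re}\langle\Pi Q_\delta,\nu_\delta\rangle\ge c|\nu_\delta|$. The vector $\nu_\delta$ is orthogonal to the common kernel, so $|\langle\Pi Q_\delta,\nu_\delta\rangle|\le C|\nu_\delta|$ by A3. Therefore, for a large constant $C_1$, the function $g=C_1+Q_\delta\cdot F_\delta\in\mathcal H_1$ satisfies
$$
|g|\le C\operatorname{Re}g,\qquad \operatorname{Re}g\ge c\,(|Q_\delta|^2+|\nu_\delta|)
$$
on the circle, and $g(\infty)=C_1$. Being the Poisson integral of its boundary values, $g$ takes values in a fixed sector of half-angle less than $\pi/2$. So does $g^{1+\eta}$ for small $\eta\in(0,1)$. The mean value property of $g^{1+\eta}$ bounds $\nu_\delta$ in $L^{1+\eta}$ uniformly in $\delta$.

As $\delta\to0$, weak limits of $Q_\delta$ are feasible and $\|Q_\delta-R\|_2\le\|Q^*-R\|_2$. Hence $Q_\delta\to Q^*$ in $L^2$. Along a subsequence the convergence holds a.e., and $\nu_\delta\rightharpoonup\nu$ in $L^{1+\eta}$. By Egorov's theorem the inequalities defining the normal cone pass to the limit, so $\nu$ is normal to $K$ at $Q^*$ a.e. The Karush–Kuhn–Tucker theorem at each frequency now gives
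$$
\overline F=Q^*-R-\sum_jA_j^*\widehat Y_j,\qquad F\in\mathcal H_{1+\eta},\qquad \widehat Y_j\succeq0,\qquad M_j\widehat Y_j=0. \tag{4}
$$
We choose multipliers of minimal norm, which are measurable. They lie in $L^{1+\eta}$ because $\sum_j\operatorname{tr}(S_j\widehat Y_j)=2\operatorname{Re}\langle Q^*,\nu\rangle\le C|\nu|$.

Let $E(\theta)$ be the orthogonal projection onto the common kernel. By A3 it is smooth, and $(I-E)Q^*$ is bounded. By (4), $EQ^*=ER+E\overline F$, so
$$
EQ^*=[P_-,E]Q^*+P_+(ER)+[P_+,E]\overline F
$$
is bounded too. Thus $Q^*$ is bounded.

Write $\Delta_hf=f(\cdot+h)-f$ and $\Delta^2=\Delta_h+\Delta_{-h}$ for $h>0$. Pairing (4) with $\Delta^2Q^*\in\frac1z\mathcal H_\infty$ gives
$$
\|\Delta_hQ^*\|_2^2=O(h^2)-\sum_j\operatorname{Re}\int\langle A_j\Delta^2Q^*,\widehat Y_j\rangle\frac{d\theta}{2\pi}.
$$
Along $Q^*$ we have
$$
2\operatorname{Re}\langle A_j\Delta^2Q^*,\widehat Y_j\rangle=\operatorname{tr}(\widehat Y_j\Delta^2M_j)+O\big(h^2+h|\Delta_hQ^*|+h|\Delta_{-h}Q^*|\big)|\widehat Y_j|.
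$$
The trace is nonnegative by feasibility and complementarity. With $s=1+1/\eta>2$, Hölder's inequality and boundedness of $Q^*$ yield
$$
\|\Delta_hQ^*\|_2^2\le Ch^2+Ch\|\Delta_hQ^*\|_s\le Ch^2+Ch\|\Delta_hQ^*\|_2^{2/s}.
$$
Hence $\|\Delta_hQ^*\|_2\le Ch^a$ with $a=1/(2-2/s)>1/2$. By the Besov embedding, $Q^*$ is Hölder continuous with exponent $a-1/2$. ∎

### B. Proof of Theorem 2

We put (4) into a local form that is preserved by rescaling, prove two estimates for holomorphic functions, and then argue by induction on the size of the complementarity condition.

Let $\mathbb S$ be the real space of Hermitian matrices of size $k$ with a given block diagonal structure. Within this definition and Lemma 5, $k\ge0$ is arbitrary. For $\xi=(t,Z)\in\mathbb R^l\times\mathbb S$, write $\Phi[\theta,\xi]=\Phi(\theta,t,Z_+,Z_-)$. A *$\mu$-system of order $k$* consists of the following, with all dimensions at most $\mu$.

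(S1) A vector-valued map $\Phi(\omega,t,X,Y)$, holomorphic and bounded by $\mu$ for complexified arguments with $|\omega|,|t|,|X|,|Y|<1$.

(S2) A complex quadratic form $q$ with $|q(u)|\le\mu|u|^2$ such that, for real $|\theta|<1$ and $|\xi|,|\xi'|<1$,
$$
\operatorname{Re}q\big(\Phi[\theta,\xi]-\Phi[\theta,\xi']\big)\ge|\xi-\xi'|^2/\mu.
$$

(S3) A function $w$ bounded by $\mu$, holomorphic on $\mathbb D^+$ and continuous up to $(-1,1)$, with $w(\theta)=\Phi[\theta,\xi(\theta)]$ and $|\xi(\theta)|\le1/2$.

**Lemma 2.** *Assume A1–A4 and fix $\theta_0$. After rescaling a small disk about $\theta_0$, the function $w=(Q^*,F)$ belongs to a system of order $\sum_jk_j(\theta_0)$.*

*Proof.* Split each $M_j$ into blocks according to its kernel and range at $(\theta_0,Q^*(\theta_0))$. Near this point, redefine $V_j$ and define $X_j$ as the real analytic functions
$$
V_j(\theta,v)=\begin{bmatrix}I\\-M_{j,22}^{-1}M_{j,21}\end{bmatrix},\qquad X_j(\theta,v)=V_j^*M_jV_j.
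$$
Feasibility means $X=\bigoplus X_j\succeq0$. The multipliers are $\widehat Y_j=V_jY_jV_j^*$, with $Y=\bigoplus Y_j\succeq0$ and $XY=0$. If $y$ denotes the real coordinates of $Y$, then $\sum_jA_j^*\widehat Y_j=D(\theta,v)y$ for a complex matrix $D$. At the base point $D$ is the adjoint of the map in A4. So $\overline D$ has a real analytic left inverse $D^\dagger$ nearby.

We first show that $y$ and $F$ are continuous. For a smooth real cutoff $\chi$ near $\theta_0$, (4) gives
$$
\chi y=\chi D^\dagger\big(\overline{Q^*-R}-F\big),
$$
and $\chi D^\dagger$ is Hölder continuous along $Q^*$ by Lemma 1. Thus $P_-(\chi y)$ equals $-[P_-,\chi D^\dagger]F$ plus a Hölder continuous function. Since $\chi y$ is real, it equals $2\operatorname{Re}P_-(\chi y)$ up to a constant. Apply the commutator bounds on a finite cover of the circle. Each application improves the reciprocal integrability exponent of $y$, and hence of $F$, by a fixed amount. After finitely many steps both are bounded, and after one more they are continuous.

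By A4 the derivative of $v\mapsto X(\theta,v)$ is onto $\mathbb S$. Hence there are real analytic local coordinates $v=v(\theta,t,X)$. Set
$$
\Phi(\theta,t,X,Y)=\big(v,\ \overline{v-R-D(\theta,v)y}\big).
$$
This map is real analytic, and affine in $Y$, so it extends holomorphically. Let $(\Delta v,\Delta F)$ be the difference of its values at two complementary positive semidefinite pairs $(X,Y)$ with the same $\theta$. Monotonicity of normal cones gives
$$
\operatorname{Re}\Delta v\cdot\Delta F\ge|\Delta v|^2.
$$
Let $D_0^\dagger$ be the value of $D^\dagger$ at the base point. For $Y$ in a fixed large ball and a sufficiently small neighborhood of that point,
$$
|D_0^\dagger\Delta F+\Delta y|\le\tfrac1{10}|\Delta y|+C|\Delta v|.
$$
As $\Delta y$ is real, the form $q(v,F)=v\cdot F+c_1(D_0^\dagger F)\cdot(D_0^\dagger F)$ with small $c_1>0$ satisfies
$$
\operatorname{Re}q(\Delta v,\Delta F)\ge c\,(|\Delta v|^2+|\Delta y|^2).
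$$
Rescaling $\theta-\theta_0$, $t$, $X$, and $Y$ by positive constants, and then setting $Z=X-Y$, gives S1–S3. ∎

In the next two lemmas, holomorphic functions on $\mathbb D^+$ are understood to be continuous up to $(-1,1)$.

**Lemma 3.** *Let $v$ be holomorphic on $\mathbb D^+$ with $|v(\omega)|\le\delta/\operatorname{Im}\omega$. Suppose that*
$$
\operatorname{Re}q\big(v(\theta')-v(\theta)\big)\ge c_0|v(\theta')-v(\theta)|^2-b(\theta)^2|\theta'-\theta|^2
$$
*on $(-1,1)$, where $\|b\|_{L^2}\le\delta$. Then on any half-disk of radius $\rho<1$, the supremum and the Hölder-$1/2$ constant of $v$ are at most $C\delta$. Here $C$ depends only on $\rho$, $c_0$, and the bound for $q$.*

*Proof.* Fix $\rho<\rho_1<\rho_2<1$. Let $\chi=(\rho_2^2-\omega^2)^4$ and $u=\Delta_hv/h$ for small $h>0$. On the semicircle of radius $\rho_2$ we have $|\chi|\le C(\operatorname{Im}\omega)^4$ and, by Cauchy's estimate, $|u|\le C\delta(\operatorname{Im}\omega)^{-2}$. Cauchy's theorem for $\chi q(u)$ and the hypothesis give
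$$
\int_{-\rho_2}^{\rho_2}\chi|u|^2\,d\theta\le C\delta^2.
$$
Apply Cauchy's formula to $\chi u$ and let $h\to0$. This gives $|v'(\omega)|\le C\delta(\operatorname{Im}\omega)^{-1/2}$ for $|\omega|\le\rho_1$. Integrating this bound proves both claims. ∎

Lemma 3 will be applied to functions $v(\theta)=\Phi[\theta,\xi(\theta)]$ with $\Phi$ satisfying S2. Splitting
$$
v(\theta')-v(\theta)=\big(\Phi[\theta',\xi(\theta')]-\Phi[\theta',\xi(\theta)]\big)+\big(\Phi[\theta',\xi(\theta)]-\Phi[\theta,\xi(\theta)]\big) \tag{5}
$$
shows that its inequality holds with $b(\theta)=C\sup_{\theta'}|\partial_\omega\Phi[\theta',\xi(\theta)]|$.

**Lemma 4.** *Let the scalar $G$ and the vector $\zeta$ be holomorphic on $\mathbb D^+$ and bounded by $1$. On $(-1,1)$, suppose that $G\ne0$, $|\arg G|\le\vartheta<\pi/2$, and $|\zeta|^2\le C_0|G|$. Put*
$$
\Lambda=-\log\int_{-1/16}^{1/16}|G|\,d\theta.
$$
*There are $N\le C\Lambda$ points $\omega_i$ with the following property. If $|\theta|\le1/16$ and $\rho\,(\Lambda+\sum_i|\theta-\omega_i|^{-1})\le c$, then*
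$$
|\arg G|\le\tfrac12(\vartheta+\pi/2),\qquad|\zeta|^2\le C|G|
$$
*throughout the upper half-disk of radius $\rho$ about $\theta$. The constants depend only on $\vartheta$ and $C_0$.*

*Proof.* Note that $\Lambda\ge\log8$. Let $\omega_1,\dots,\omega_N$ be the zeros of $G$ in $|\omega|\le1/4$, with multiplicity. Put
$$
P=\prod_i(\omega-\overline{\omega_i}),\qquad P^\#=\prod_i(\omega-\omega_i),\qquad G_0=\frac{G}{PP^\#}.
$$
On the real axis $G_0$ has the same argument as $G$. Cauchy's theorem on the half-disk of radius $7/8$ gives
$$
e^{-\Lambda}(16/5)^{2N}\le\int_{-7/8}^{7/8}|G_0|\,d\theta\le\frac{\pi}{\cos\vartheta}(8/5)^{2N}.
$$
Thus $N\le C\Lambda$. Cauchy's formula then gives $|G_0|\le e^{C\Lambda}/\operatorname{Im}\omega$ for $|\omega|\le1/4$.

Define
$$
h(\omega)=\frac1\pi\int_{-1/4}^{1/4}\frac{\arg G(\theta)}{\theta-\omega}\,d\theta,\qquad\kappa=\log G_0-h.
$$
Then $|\operatorname{Im}h|\le\vartheta$ and $|h|\le C(\operatorname{Im}\omega)^{-1/2}$. The imaginary part of $\kappa$ vanishes on $(-1/4,1/4)$, so $\kappa$ extends by reflection to $|\omega|<1/4$. There $\operatorname{Re}\kappa\le C\Lambda+C|\operatorname{Im}\omega|^{-1/2}$. Averaging over disks gives $\operatorname{Re}\kappa\le C\Lambda$ for $|\omega|\le1/5$.

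The function $e^h$ has positive real part comparable to its modulus, so $\int_{-1/16}^{1/16}|e^h|\le C$. Since $|G|\le e^\kappa|e^h|$ on this interval, $\kappa\ge-C\Lambda$ at one of its points. Harnack's inequality yields
$$
|\kappa|+|\kappa'|\le C\Lambda\qquad\text{for }|\omega|\le1/6.
$$

Next consider $f=\zeta/(P\sqrt{G_0})$ on the half-disk of radius $1/6$. On the diameter $|f|^2\le C_0$. On the semicircle,
$$
\log|f|\le C\Lambda+|h|+\sum_i\log\frac1{|\omega-\overline{\omega_i}|},
$$
and the right side is nonnegative with integral at most $C\Lambda$. Harmonic measure on the semicircle, seen from $|\omega|\le1/8$, has density at most $C\operatorname{Im}\omega$. Hence $\log|f(\omega)|\le C+C\Lambda\operatorname{Im}\omega$ at such points.

On the disk in the statement, $\log(PP^\#e^\kappa)$ and $\log|P/P^\#|$ vary by $O(c)$. At its center the first is real and the second is zero. Since $G=PP^\#e^\kappa e^h$, the bound on $\arg G$ follows for small $c$. Also $|\zeta|^2\le C|P|^2|G_0|\le C|G|$. ∎

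We now come to the induction.

**Lemma 5.** *For every $k$ and $\mu$ there is $C$ such that, in every $\mu$-system of order $k$, the function $w$ has an $\epsilon$-cover on $[-1/2,1/2]$ by at most $CL^{2k}$ disks contained in $\mathbb D$. For a fixed system with $k\ge1$, $O(L^{2k-1})$ disks suffice.*

*Proof.* Where $Z$ is not small, its nonzero eigenvalues can be treated as smooth variables, which lowers the order. Where $Z$ is small, we use Lemma 4 to find few intervals on which $Z$ is either negligible or of essentially constant size. Rescaling then reduces the second situation to the first.

By Lemma 3 and (5), $w$ is Hölder-$1/2$ on the half-disk of radius $3/4$. By S2 and (5), so is $\xi$ on its diameter. The constants depend only on $\mu$. It suffices to cover an interval of length $c$ about each $\theta_0\in[-1/2,1/2]$. Assume the lemma for all orders below $k$.

*Step 1: If $|Z(\theta_0)|\ge c_0$, then $CL^{2k-2}$ disks suffice, with constants depending on $\mu$ and $c_0$.*

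Fix $Z_0\in\mathbb S$ with $c_0\le|Z_0|\le1/2$, and split each block into the range and kernel of $Z_0$. By the inverse function theorem, matrices near $Z_0$ have real analytic coordinates
$$
Z=e^U(Z_1\oplus Z_2)e^{-U}.
$$
Here $Z_1$ is invertible, $Z_2$ is small, and $U$ is skew-Hermitian and exchanges range and kernel within each block. We have $Z_\pm=e^U(Z_{1\pm}\oplus Z_{2\pm})e^{-U}$, and $Z_{1\pm}$ depend analytically on $Z_1$.

Take $(t,Z_1,U)$ as the new $t$, and $Z_2$ as the new $Z$. If $Z(\theta_0)$ is close to $Z_0$, centering and rescaling give a system of smaller order with the same $w$. By the Hölder bound, it lives on a disk of radius $c$ about $\theta_0$. Finitely many neighborhoods cover all the possible $Z_0$, so the constants are uniform.

*Step 2: A holomorphic measure of the size of $Z$.*

Let $r>0$ be small, depending only on $\mu$. The constants in the pointwise and integral estimates below do not depend on $r$. By Step 1 we may assume $|Z(\theta_0)|\le r$. We may also assume $\epsilon\le r$, since otherwise constant approximants suffice. Put $t_0=t(\theta_0)$, and rescale the disk of radius $r^2$ about $\theta_0$ to $\mathbb D$. Then $\xi$ stays within $Cr$ of $(t_0,0)$, and $w$ stays within $Cr$ of $\Phi(0,t_0,0,0)$.

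Let $T=\partial_t\Phi(0,t_0,0,0)$. By S2, the symmetric matrix of the form $q(T\,\cdot)$ has real part at least $I/\mu$, so it has a bounded inverse. The target space is therefore the direct sum of the range of $T$ and its $q$-orthogonal complement, with bounded projections. By the inverse function theorem,
$$
w(\omega)=\Phi(\omega,t_0+\zeta_1(\omega),0,0)+\zeta_2(\omega), \tag{6}
$$
where $\zeta_2$ lies in this complement. Both $\zeta_1$ and $\zeta_2$ are holomorphic functions of $(\omega,w)$, and along $w$ they are $O(r)$. Comparing $w(\theta)$ with $\Phi(\theta,t(\theta),0,0)$ gives, on $(-1,1)$,
$$
|\zeta_1-(t-t_0)|+|\zeta_2|\le C|Z|. \tag{7}
$$
If $Z$ vanishes on an interval, then $\zeta_2\equiv0$ and $\zeta_1$ is real on that interval. Reflection then extends $w$ across it, and one disk suffices there. This proves the case $k=0$.

In general, apply S2 to $\xi(\theta)$ and $\xi'=(t_0+\operatorname{Re}\zeta_1,0)$. By (6) and (7),
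$$
w-\Phi[\theta,\xi']=iT\operatorname{Im}\zeta_1+\zeta_2+O(r|Z|).
$$
The first two terms are $q$-orthogonal, and $\operatorname{Re}q(iT\operatorname{Im}\zeta_1)\le0$. Thus $\operatorname{Re}q(\zeta_2)\ge c|Z|^2$ for small $r$. The holomorphic function $G=q(\zeta_2)+\epsilon^2$ therefore satisfies
$$
c(|Z|^2+\epsilon^2)\le\operatorname{Re}G\le|G|\le C(|Z|^2+\epsilon^2)\quad\text{on }(-1,1). \tag{8}
$$

*Step 3: Subdivision.*

By (7) and (8), Lemma 4 applies to $G$ and $\zeta_2$, with $\Lambda\le CL$. Put
$$
\varphi(\theta)=\Lambda+\sum_i\frac1{|\theta-\omega_i|+\epsilon^2}.
$$
The function $1/\varphi$ is $1$-Lipschitz, and $\int_{-1}^1\varphi\le C\Lambda L$. So $[-1/16,1/16]$ is covered by at most $C\Lambda L$ intervals $|\theta-\theta_j|\le\rho_j/4$ centered in it, where $\rho_j=c/\varphi(\theta_j)$.

If $\theta_j$ is within $\epsilon^2$ of some $\omega_i$, then $\rho_j\le C\epsilon^2$, and the constant $w(\theta_j)$ is an adequate approximant. Otherwise the conclusion of Lemma 4 holds on the half-disk of radius $\rho_j$. Rescale that half-disk to $\mathbb D^+$. It remains to cover $[-1/4,1/4]$ by $CL^{2k-2}$ disks.

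*Step 4: The size of $Z$ on one interval.*

Put $\delta=|G(i/2)|^{1/2}\le Cr$. For some fixed $\gamma<1$, both $G$ and $G^{1/\gamma}$ have positive real parts comparable to their moduli. Harnack's inequality and the Poisson representation give
$$
c\delta^2(\operatorname{Im}\omega)^\gamma\le|G(\omega)|\le C\delta^2(\operatorname{Im}\omega)^{-\gamma}\quad(|\omega|\le\tfrac78),\qquad\int_{-7/8}^{7/8}|G|\,d\theta\le C\delta^2. \tag{9}
$$

We next subtract the analytic part of the motion in $t$. Let
$$
H(\omega)=\frac1\pi\int_{-7/8}^{7/8}\frac{\operatorname{Im}\zeta_1(\theta)}{\theta-\omega}\,d\theta,\qquad\tilde t=t_0+\zeta_1-H.
$$
By (7)–(9), $H$ has $L^2$ norm at most $C\delta$ on the real axis, and $|H|\le C\delta(\operatorname{Im}\omega)^{-1/2}$. The function $\tilde t$ is real on $(-7/8,7/8)$, so it extends by reflection. Averaging over disks gives $|\tilde t-t_0|\le Cr$ for $|\omega|\le3/4$. Define
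$$
\Phi^\flat(\omega,\tau,X,Y)=\Phi(\omega,\tilde t(\omega)+\tau,X,Y)-\Phi(\omega,\tilde t(\omega),0,0),
$$
$$
v(\omega)=w(\omega)-\Phi(\omega,\tilde t(\omega),0,0).
$$

On the real axis $v=\Phi^\flat[\theta,\xi^\flat]$, where $\xi^\flat=(t-\tilde t,Z)$ has $L^2$ norm at most $C\delta$. The map $\Phi^\flat$ inherits the inequality in S2 and vanishes at $\tau=X=Y=0$. Hence $|\partial_\omega\Phi^\flat[\cdot,\xi^\flat]|\le C|\xi^\flat|$ for $|\omega|\le2/3$. In the half-disk, (6) gives $|v|\le C(|H|+|\zeta_2|)\le C\delta/\operatorname{Im}\omega$. By Lemma 3 and (5), the supremum and Hölder-$1/2$ constant of $v$ are at most $C\delta$ for $|\omega|\le3/5$. By S2, $|\xi^\flat|\le C\delta$ there as well.

The coordinate $\zeta_2$ is a bounded holomorphic function of $(\omega,v)$ that vanishes at $v=0$. So it too has Hölder-$1/2$ constant at most $C\delta$. For $|\theta|\le1/2$ and $0<y\le1/10$, (7) and (9) imply
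$$
c\delta^2y^\gamma\le|G(\theta+iy)|\le C\big(|Z(\theta)|^2+\epsilon^2+\delta^2y\big).
$$
Because $\gamma<1$, a small fixed $y$ gives
$$
|Z(\theta)|^2+\epsilon^2\ge c\delta^2\qquad(|\theta|\le1/2).
$$

If $\delta\le C\epsilon$, the single approximant $\Phi(\omega,\tilde t(\omega),0,0)$ suffices. Otherwise $|Z|\ge c\delta$ on $[-1/2,1/2]$. Choose $\delta'=C\delta$ so that $|\xi^\flat|\le\delta'/2$; it is small because $r$ is. On the disk of radius $1/2$, the functions
$$
\Phi^\flat(\omega,\delta'\tau,\delta'X,\delta'Y)/\delta'\quad\text{and}\quad v/\delta'
$$
form a $\mu'$-system of order $k$, with $\mu'$ depending only on $\mu$. Its matrix variable has norm at least $c$ everywhere. Step 1 gives a cover of $v/\delta'$ on $[-1/4,1/4]$ by $CL^{2k-2}$ disks. Multiplying its approximants by $\delta'$ and adding $\Phi(\omega,\tilde t(\omega),0,0)$ gives a cover of $w$.

The total number of disks is at most $C\Lambda L^{2k-1}\le CL^{2k}$. For a fixed system only finitely many $\theta_0$ are used. At each one treated by Step 2, either $Z$ vanishes on $[-1/16,1/16]$ and reflection applies, or (8) bounds $\Lambda$ independently of $\epsilon$. This gives $O(L^{2k-1})$ disks. ∎

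*Proof of Theorem 2.* By Lemma 2, the circle is covered by the middle intervals of finitely many fixed systems of order at most $k$. Apply Lemma 5 and the Hölder bound at the start of its proof. ∎

### C. Proofs of Theorem 1 and Corollary 1

We return to the original parameter. The proof places $O(L)$ poles next to each interval of a cover, and estimates the error by the classical interpolation formula with prescribed poles [11].

*Proof of Theorem 1.* Take the cover of Theorem 2, with $N$ disks, and extend it periodically. The function $\rho(\theta)=\max_i(r_i-|\theta-\theta_i|)$ is positive and $1$-Lipschitz, and $\int_0^{2\pi}d\theta/\rho\le2N$. Partition $[0,2\pi]$ by $a_{j+1}=a_j+\rho(a_j)/8$, shortening the last step. There are at most $18N+1$ intervals. The disk of radius $\rho(a_j)$ about $a_j$ lies in a disk of the cover; call its approximant $w_j$.

For each $j$, choose $\lceil\log_2(1/\epsilon)\rceil$ points close to $e^{-\rho(a_j)/4}e^{-ia_j}$, all distinct. Let $B$ be the Blaschke product with these zeros. Let $\Gamma_j$ be the curve
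$$
\omega=\theta-i\rho(\theta)/4,\qquad a_j\le\theta\le a_{j+1}.
$$
The factor of $B$ with zero $e^{-i\omega_0}$ has modulus $|\sin\frac{\omega-\omega_0}2|/|\sin\frac{\omega-\overline{\omega_0}}2|$. For $\omega_0=a_j-i\rho(a_j)/4$ and $\omega\in\Gamma_j$ we have $|\omega-\omega_0|\le\frac13|\omega-\overline{\omega_0}|$. So each factor in the $j$th group has modulus at most $1/2$ on $\Gamma_j$, and $|B|\le\epsilon$ on every $\Gamma_j$.

For $|z|>1$ define
$$
Q_B(z)=\frac1{2\pi i}\oint_{|s|=1}\Big(1-\frac{B(s)}{B(z)}\Big)\frac{Q^*(s)}{z-s}\,ds.
$$
This is a strictly proper rational function whose poles are simple and lie among the zeros of $B$. By Cauchy's formula,
$$
Q^*(z)-Q_B(z)=\frac1{2\pi iB(z)}\oint_{|s|=1}\frac{B(s)Q^*(s)}{z-s}\,ds.
$$

Let $|z|=1+\sigma$, so that $|B(z)|\ge1$. Replacing $Q^*$ by $w_j$ on the $j$th arc changes the integral by at most $C\epsilon/\sigma$. Deform each arc into $\Gamma_j$ and two vertical segments. The curves $\Gamma_j$ contribute at most $C\epsilon/\sigma$.

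The segment below $a_j$ carries the difference $w_j-w_{j-1}$. On the disk of radius $\rho(a_j)/2$ about $a_j$ this difference is bounded, and on the diameter it is $O(\epsilon)$. By the two-constants theorem it is $O(\epsilon^c)$ on the segment. The segments have bounded total length, and $|B|\le1$ on them. Thus $|Q^*(z)-Q_B(z)|\le C\epsilon^c/\sigma$.

Let $\widehat Q(z)=Q_B((1+\sigma)z)$. Hölder continuity of $Q^*$ gives
$$
\|\widehat Q-Q^*\|_\infty\le C(\sigma^{1/2}+\epsilon^c/\sigma).
$$
With $\sigma=\epsilon^{c/2}$, this is at most $C\epsilon'$, where $\epsilon'=\epsilon^{c/4}$.

By a small perturbation we may assume that $Q_0$ in A2 has simple poles. For a suitable constant $C_2$ and small $\epsilon$, the function
$$
(1-C_2\epsilon')\widehat Q+C_2\epsilon'Q_0
$$
is feasible and lies within $C\epsilon'$ of $Q^*$. Its suboptimality is therefore at most $C\epsilon'$. Its poles and their conjugates number at most $CNL\le CL^{2k}$. Taking $L$ to be a small multiple of $n^{1/(2k)}$ completes the proof. ∎

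*Proof of Corollary 1.* At a fixed frequency, the functionals $Q\mapsto a^*T_{j1}QT_{j2}b$ span the tensor product of the row space of $T_{j1}$ and the column space of $T_{j2}$. By hypothesis these spaces form a direct sum of constant dimension. This gives A3.

Let $T_j$ be the $j$th closed-loop map at $Q^*$, with left and right singular vectors $a_i,b_i$ for the singular value $1$. Assumption A4 asks for independence of the functionals $a_i^*T_{j1}QT_{j2}b_{i'}$. By the direct sum property, it suffices to show for each $j$ that the $a_i^*T_{j1}$ are independent and that the $T_{j2}b_i$ are independent. If a unit vector $a$ in the span of the $a_i$ had $a^*T_{j1}=0$, then $|a^*T_j|=1$ for every parameter, contradicting A2. The argument for the $b_i$ is the same. ∎

### D. Proof of Theorem 3

We prescribe the slacks and multipliers, and construct a problem that has them. We then show that the prescribed slacks are hard to approximate.

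**Lemma 6.** *Let $\Omega\succ0$ be a matrix trigonometric polynomial with $\Omega(-\theta)=\overline{\Omega(\theta)}$. Let $x,y$ be even Lipschitz functions with values in $[0,\infty)^d$, such that $x_jy_j=0$ and no $x_j$ vanishes identically. Suppose that $z(x-\Omega y)$ extends to a bounded holomorphic function in $\mathbb D$. Then there is a problem with real coefficients, satisfying A1–A4 and with constraints as in Theorem 3, whose optimum satisfies $S+2\operatorname{Re}Q^*=x$, where $S=(S_1,\dots,S_d)$.*

*Proof.* Take $S_0=0$ and a real rational $A_0$ with $A_0^*A_0=\Omega^{-1}$. Let $Q\in\frac1z\mathcal H_2$ be the unique solution of the positive definite equation $P_+(\Omega^{-1}Q-y)=0$. By symmetry it has real coefficients. Define
$$
S=x-2\operatorname{Re}Q=(x-\Omega y)-\Omega(\Omega^{-1}Q-y)-\overline Q.
$$
Each term on the right contains only finitely many negative powers of $z$. As $S$ is real, it is a trigonometric polynomial. In particular $Q=P_+(x-S)$ is continuous.

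Any feasible $Q'$, with slack $x'$, satisfies
$$
J(Q')-J(Q)=\|A_0(Q'-Q)\|_2^2+\int x'\cdot y\,\frac{d\theta}{2\pi}\ge0.
$$
So $Q$ is optimal. The slack of $Q_0=-P_+S$ is the mean of $x$, which is positive. Add a bound on $\|Q\|_\infty$ that both $Q$ and $Q_0$ satisfy strictly. Then A1–A3 hold. So does A4, because the active constraints involve distinct coordinates. ∎

The next lemma extends Newman's lower bound argument [13] to a geometric sequence of sign changes.

**Lemma 7.** *Fix $\tau>0$ and let $u(t)=t\cos(\tau\log t)$. If real rational functions $r_\pm$ of degree at most $D$ satisfy $\|r_\pm-u_\pm\|_{L^2(0,1)}\le\delta$, with $\delta$ small, then $D\ge c\log^3(1/\delta)$.*

*Proof.* In the variable $s=\log t$, let $\sigma_0$ be the signed measure $ds/\cos(\tau s)$ restricted to
$$
-2\pi/\tau\le s\le0,\qquad|\cos\tau s|\ge\delta^{1/16}.
$$
It has total mass zero. By symmetry about $s=-\pi/\tau$, also $\int s\,d\sigma_0=0$.

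We claim that the potential $U(a)=\int\log|t-a|\,d\sigma_0$ is bounded uniformly in $a\in\mathbb C$ and $\delta$. Up to a bounded density, $\sigma_0$ consists of two multiples of $ds/(s-s_i)$ on sets symmetric about the zeros $s_i$ of the cosine. So functions of $s$ with bounded Lipschitz constant have bounded integrals. The function $\log|e^s-a|$ is either of this kind, or differs from one by $\log|s-\log a|$. The claim now follows from
$$
\int_0^\infty\Big|\log\Big|\frac{s-b}{s+b}\Big|\Big|\,\frac{ds}s\le\frac{\pi^2}2\qquad(b\in\mathbb C). \tag{10}
$$
Moreover, $U$ is harmonic near $0$ and $\infty$ and vanishes at both points. Hence $|U(a)|\le C\min(|a|,1/|a|)$.

Let $\sigma$ be the sum of the translates of $\sigma_0$ over all full periods contained in $\delta^{1/16}\le t\le1$. Its total variation is at least $c\log^2(1/\delta)$. Its potential is $\sum_jU(ae^{2\pi j/\tau})$, which is still bounded by $C$.

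Consider
$$
\Psi=\log\frac{r_+^2+\delta^{1/2}}{r_-^2+\delta^{1/2}}.
$$
This is a constant plus at most $8D$ terms $\pm\log|t-a|$, so $\int\Psi\,d\sigma\le CD$. The function $\log(x^2+\delta^{1/2})$ has Lipschitz constant $\delta^{-1/4}$, and $|d\sigma/dt|\le\delta^{-1/8}$. So replacing $r_\pm$ by $u_\pm$ changes the integral by at most $2\delta^{5/8}$.

On the support of $\sigma$ we have $|u|\ge\delta^{1/8}$. After the replacement, the integrand therefore has the sign of $\sigma$ and modulus at least $\frac14\log(1/\delta)$. Hence $\int\Psi\,d\sigma\ge c\log^3(1/\delta)$. ∎

*Proof of Theorem 3.* We begin with (b). Three constraints switch together and generate a logarithmic spiral. Two more are driven by one component of the spiral, with opposite signs, so that their effect on the first three is linear and can be compensated exactly.

Let
$$
s=\cos\theta,\qquad\beta=\tfrac12\sin\theta,\qquad\mathbf 1=(1,1,1)^{\mathsf T},\qquad\mathbf e=\tfrac1{\sqrt3}(1,e^{2\pi i/3},e^{4\pi i/3})^{\mathsf T}.
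$$
The matrix $\Omega_0=I+\beta(\mathbf e\mathbf e^*-\overline{\mathbf e}\mathbf e^{\mathsf T})$ has eigenvectors $\mathbf 1,\mathbf e,\overline{\mathbf e}$, with eigenvalues $1,1+\beta,1-\beta$.

Let $\lambda=\log\frac{1+\beta}{1-\beta}$ where $s<0$, and $\lambda=0$ elsewhere. Let $\tilde\lambda$ be its conjugate function, so that $\lambda+i\tilde\lambda$ extends holomorphically to $\mathbb D$. Since $\lambda$ is odd, $\tilde\lambda$ is even. Define
$$
x^0=s_+\Big(\mathbf 1+\tfrac12\operatorname{Re}(e^{i\tilde\lambda/2}\mathbf e)\Big),\qquad
y^0=s_-\Big(\mathbf 1+\frac{\operatorname{Re}(e^{i\tilde\lambda/2}\mathbf e)}{2\sqrt{1-\beta^2}}\Big).
$$
These functions are even, nonnegative, and complementary. They are Lipschitz because $|\tilde\lambda'|\le C/|s|$. With $f=\exp((\lambda+i\tilde\lambda)/2)$, substitution on each of the two arcs gives
$$
x^0-\Omega_0y^0=s\Big(\mathbf 1+\tfrac14f\,\mathbf e+\tfrac14f^{-1}\overline{\mathbf e}\Big).
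$$
Both $f$ and $f^{-1}$ are bounded and holomorphic in $\mathbb D$, and $zs$ is a polynomial.

Now put $b=(\mathbf e+\overline{\mathbf e})/4$, $a=(1,-1)^{\mathsf T}$, and
$$
u=b^{\mathsf T}y^0=\frac{s_-\cos(\tilde\lambda/2)}{8\sqrt{1-\beta^2}}.
$$
Set
$$
x=\begin{bmatrix}x^0\\u_+\\u_-\end{bmatrix},\qquad
y=\begin{bmatrix}y^0\\u_-\\u_+\end{bmatrix},\qquad
\Omega=\begin{bmatrix}\Omega_0+bb^{\mathsf T}&ba^{\mathsf T}\\ab^{\mathsf T}&I_2\end{bmatrix}.
$$
The Schur complement of $I_2$ is $\Omega_0-bb^{\mathsf T}\succeq\frac38I$, so $\Omega\succ0$. Direct multiplication gives $x-\Omega y=(x^0-\Omega_0y^0,0,0)$. Lemma 6 therefore supplies a problem with optimal slack $x$. All five constraints are active at $\theta=\pi/2$.

Use the rational parameter $t=\tan((\theta-\pi/2)/2)$. The function $\lambda$ is piecewise smooth with a jump of size $\log3$ at $\pi/2$. Consequently, as $t\downarrow0$,
$$
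u=c_1t\cos(\tau\log t+\phi)+O(t^2|\log t|),\qquad\tau=\frac{\log3}{2\pi},
$$
for constants $c_1>0$ and $\phi$. So the last two constraints switch infinitely often.

Let $Q$ be feasible, of degree $n$, with $J(Q)-J^*\le\epsilon$ for small $\epsilon$. Its last two slacks are real rational functions of $t$ of degree at most $2n+C$. By (3), they are within $C\epsilon^{1/2}$ of $u_+$ and $u_-$ in $L^2(0,1)$. Choose $\ell$ comparable to $\epsilon^{1/4}$ with $\tau\log\ell+\phi\in2\pi\mathbb Z$. Substitute $\ell t$ for $t$ and divide by $c_1\ell$. The resulting functions satisfy the hypothesis of Lemma 7 with $\delta=C\epsilon^{1/8}$. Thus $2n+C\ge c\log^3(1/\epsilon)$, which proves (b).

For (a), apply Lemma 6 with $\Omega=1$, $x=s_+$, and $y=s_-$. If $r_+$ is the slack of an $\epsilon$-suboptimal design, then $r_+$ and $r_-=r_+-s$ are within $\delta=C\epsilon^{1/2}$ of $s_+$ and $s_-$ in $L^2$. Take $\sigma=-dt/t$ on $\delta^{1/16}\le|t|\le1$. This measure has mass zero and the sign of $s$, and its potential is bounded by (10). Integrating $\Psi$ against it as in Lemma 7 gives $2n+C\ge c\log^2(1/\epsilon)$. ∎

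## V. Conclusion

For $\mathcal H_2$ design with any finite number of frequency-domain matrix inequalities satisfying A1–A4, adapted simple poles converge at a stretched-exponential rate, even when the optimum is irrational. The order needed for accuracy $\epsilon$ is polylogarithmic in $1/\epsilon$. This remains true when the active set changes infinitely often, although such chattering can rule out root-exponential convergence for every rational design.

Three questions remain open. We do not know whether A4 can be removed. The best exponent for $k>1$ is undetermined; for $k=5$ our results place it between $1/10$ and $1/3$. Finally, it would be valuable to have an adaptive method that finds such pole selections in time polynomial in $\log(1/\epsilon)$.
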